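# The Price of Local Step Sizes in Clique-wise Coupled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique-based linearized ADMM of Watanabe and Sakurama lets each agent set its step size from local data. We ask how much step length this must cost, compared with central tuning. For every network and information radius, we express the least loss of a locally checkable convergence condition through a semidefinite program. We then find its exact worst case when cliques have at most $\omega$ members and each agent belongs to at most $\Delta$ cliques. As the radius grows, this loss decreases from $\Delta\omega/(\Delta+\omega-1)$ to $\Delta\omega/(\sqrt{\Delta-1}+\sqrt{\omega-1})^2$. An explicit step-size rule approaches the limit, and no rule of bounded radius beats it, even with randomization. For $\Delta>\omega$, we also give an optimal rule that needs no communication. The main tool is a sharp local-to-global inequality for the norm of a sparse block matrix.

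## I. Introduction

Distributed optimization methods communicate only between neighbors, but their step sizes often depend on a global quantity such as the norm of the constraint matrix. Several methods replace it by conditions that can be evaluated locally [1]–[3]. Watanabe and Sakurama [1] did so for the *clique-wise coupled problem*

$$
\min_{x,y}\ \sum_{i\in\mathcal N}f_i(x_i)+\sum_{l\in\mathcal Q}g_l(y_l)\quad\text{s.t.}\quad A_lx_{\mathcal C_l}+B_ly_l=c_l\quad(l\in\mathcal Q). \tag{1}
$$

Here $\mathcal N=\{1,\dots,n\}$ is the set of agents, $x_i\in\mathbb R^d$, the sets $\mathcal C_l$ are cliques of the communication graph, and all functions are proper, closed, and convex. Their clique-based linearized ADMM (CL-ADMM) has penalties $\gamma_l>0$, and they require the step size of agent $i$ to satisfy

$$
\alpha_i^{-1}\ge\sum_{l:\,i\in\mathcal C_l}\gamma_l\lambda_{\max}(A_l^\top A_l). \tag{2}
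$$

This paper asks what the best local condition is, and how far it falls short of central tuning. We call the worst-case ratio between the central and local step sizes the *price*. We consider *tests*, in which the agents check proposed steps, and *rules*, in which they choose them.

Suppose that each clique has at most $\omega$ members and each agent lies in at most $\Delta$ cliques. Our contributions are the following.

(a) For every network and radius $r$, a semidefinite program gives the least price of a test (Theorem 1).

(b) The worst case over networks is exactly $\Delta\omega/\rho_r^2$, where $\rho_r$ is the largest eigenvalue of an explicit tridiagonal matrix (Theorem 2). For both tests and rules, the worst-case price tends to

$$
\Pi=\frac{\Delta\omega}{(\sqrt{\Delta-1}+\sqrt{\omega-1})^2}\qquad\text{as }r\to\infty.
$$

(c) If $\Delta>\omega$, the best rule that uses only the information in (2) has worst-case price $\Delta\omega/(\Delta+\omega-1)$ (Theorem 3).

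(d) The loss $\Pi$ persists for randomized rules and for the average step over all agents (Theorem 4).

Earlier work gives upper bounds on the price. After optimal rescaling, (2) has worst-case price $\Delta$. The sparsity bound used in parallel coordinate descent [4] gives $\omega$. The row-sum estimate for diagonal approximate inverses [5] gives $(1+\sqrt{1+\Delta(\omega-1)})/2$, which agrees with (c) when $\Delta=\omega+1$. Our proof of (c) combines these last two estimates. All three rules use only an agent's own cliques. Theorem 2 shows that our rule with a larger radius has a smaller worst-case price than every rule of that kind.

The inequality behind (b) is of Alon–Boppana type [6]–[8], and we borrow radial test vectors from that literature. For nonnegative matrices, a ball in a graph has norm at least that of the corresponding ball in its universal cover. This comparison fails for signed matrices, and constraint matrices have arbitrary signs. Our main new step, Lemma 1, replaces it by an exact decomposition. The duality in (a) is a finite quantitative counterpart of the equivalence between operator norm localization and property A [9], [10]. Our lower bounds use the usual indistinguishability argument for local algorithms [11].

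Section II fixes notation, and Section III describes the model and the proposed rule. Section IV proves the main theorems. Section V treats resource allocation constraints, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $W_l$ be the matrix with $W_lx=x_{\mathcal C_l}$, and put

$$
S_l=\sqrt{\gamma_l}\,A_lW_l,\qquad M_l=S_l^\top S_l,\qquad M=\sum_{l\in\mathcal Q}M_l=S^\top S,
$$

where $S$ stacks the matrices $S_l$. We call $S$ the *data*. Its block $S_{lj}$ is arbitrary if $j\in\mathcal C_l$ and is zero otherwise.

The matrix $\operatorname{Diag}(a_i)$ is block diagonal with blocks $a_iI_d$, and $D_\alpha=\operatorname{Diag}(\alpha_i)$. Matrix norms are spectral norms. We write $\|v\|_P^2=v^\top Pv$ even when $P$ is indefinite.

### B. Graph Theory

The *network* is the bipartite graph $H$ on $\mathcal N\sqcup\mathcal Q$ that joins $i$ to $l$ when $i\in\mathcal C_l$. We assume that it has no isolated vertex. Agents have degree at most $\Delta$ and cliques have degree at most $\omega$, where $\Delta,\omega\ge2$. If all these bounds are attained, $H$ is *biregular*.

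Fix an integer $r\ge1$. Let $\mathcal B_i$ be the ball of radius $2r$ in $H$ around agent $i$. Every clique in $\mathcal B_i$ has all its members in $\mathcal B_i$. Define

$$
M^{(i)}=\sum_{l\in\mathcal Q\cap\mathcal B_i}M_l,\qquad \lambda_i=\lambda_{\max}(M^{(i)}),\qquad \bar\lambda_j=\max_{i\in\mathcal N\cap\mathcal B_j}\lambda_i.
$$

Then $\lambda_i\le\bar\lambda_i\le\lambda_{\max}(M)$.

A network is *$r$-tree-like* if it is biregular and has girth greater than $4r$. In that case every $\mathcal B_i$ induces a tree. Finite biregular graphs of arbitrarily large girth exist for all $\Delta,\omega\ge2$ [12]. Each is a network for the communication graph that joins agents with a common neighbor in $H$.

A walk is *non-backtracking* if it never immediately reverses an edge. In a biregular graph, the number $N_s$ of such walks of length $s$ from an agent satisfies $N_0=1$, and

$$
N_s/N_{s-1}=\Delta,\ \omega-1,\ \Delta-1,\ \omega-1,\ \Delta-1,\dots\qquad(s=1,2,\dots).
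$$

Let $J_r$ be the symmetric tridiagonal matrix indexed by $0,\dots,2r$, with zero diagonal and $(J_r)_{s-1,s}=\sqrt{N_s/N_{s-1}}$. Put $\rho_r=\lambda_{\max}(J_r)$. These numbers increase strictly with $r$, and

$$
\rho_1^2=\Delta+\omega-1,\qquad \rho_2^2=\Delta+\omega-\tfrac32+\sqrt{(\Delta-1)(\omega-1)+\tfrac14}.
$$

## III. Algorithm Description

### A. CL-ADMM and Safe Step Sizes

We use the CL-ADMM of [1] with unit dual step and fixed penalties. Let $F=\sum_if_i$ and $G=\sum_lg_l$. Multiply constraint $l$ by $\sqrt{\gamma_l}$, so that the constraints read $Sx+By=c$. With $e^k=Sx^k+By^k-c$, the algorithm is

$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}_F^{D_\alpha^{-1}}\big(x^k-D_\alpha S^\top(u^k+e^k)\big),\\
y^{k+1}&=\operatorname{prox}_G^{D_\beta^{-1}}\big(y^k-D_\beta B^\top(u^k+Sx^{k+1}+By^k-c)\big),\\
u^{k+1}&=u^k+e^{k+1}.
\end{aligned} \tag{3}
$$

Here $\operatorname{prox}_F^P(v)$ minimizes $F+\frac12\|\cdot-v\|_P^2$, and $D_\beta$ is block diagonal with blocks $\beta_lI\succ0$. As in [1], we assume $D_\beta^{-1}\succeq B^\top B$. This assumption involves one clique at a time, so only $\alpha$ needs coordination. Put

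$$
\sigma(\alpha)=\lambda_{\max}(D_\alpha^{1/2}MD_\alpha^{1/2}).
$$

**Proposition 1.** *If $\sigma(\alpha)<4/3$ and the Lagrangian of (1) has a saddle point, then $e^k\to0$ and $F(x^k)+G(y^k)$ tends to the optimal value. If $\sigma(\alpha)\ge4/3$, then for $F=G=0$, $B=0$, and $c=0$, some initial point gives $e^k\not\to0$.*

The threshold $4/3$ is known for closely related linearized and primal-dual methods [13], [14], and we claim no novelty for it. The Appendix proves the version needed here. We call $\alpha$ *safe* if $\sigma(\alpha)<4/3$. A central planner can thus use any common step below

$$
\alpha_{\rm c}=\frac4{3\lambda_{\max}(M)}.
$$

### B. Local Tests and Rules

The *$r$-view* of agent $i$ consists of the matrices $S_l$ with $l\in\mathcal B_i$. The $1$-view contains the agent's own cliques, as in (2). Each communication round increases $r$ by one. We also let every agent know all of $H$, which only strengthens the lower bounds.

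In an *$r$-local test*, agent $i$ accepts or rejects on the basis of its $r$-view and the steps $\alpha_j$ with $j\in\mathcal B_i$. Unanimous acceptance must imply that $\alpha$ is safe. The price of the test is the infimum of the numbers $C$ such that, for all data, every $\alpha$ for which $C\alpha$ is safe is accepted unanimously.

In an *$r$-local rule*, agent $i$ computes $\alpha_i>0$ from its $r$-view. The result must be safe for all data. The price of the rule is the supremum of $\alpha_{\rm c}/\min_i\alpha_i$ over nonzero data. The minimum runs over *active* agents, those whose block column of $S$ is nonzero.

Let $T_r(H)$ and $R_r(H)$ be the infima of the prices of $r$-local tests and rules, respectively.

**Remark 1.** The smallest step can determine the running time. Take $f_i=\frac\epsilon2\|x_i\|^2$, $G=0$, $B=-I$, $D_\beta=I$, and $c=0$, and start with $u^0=e^0=0$. Then (3) gives $x_i^k=(1+\epsilon\alpha_i)^{-k}x_i^0$.

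### C. Proposed Rule

> **Algorithm 1** (step size of agent $i$)
>
> **Require:** $\Delta$, $\omega$, $r$, and $\tau\in(0,4/3)$.
>
> 1. Collect the $r$-view and compute $\lambda_i$.
> 2. Obtain $\bar\lambda_i$ by $r$ rounds of taking maxima over agents that share a clique.
> 3. Set $\alpha_i=\tau\rho_r^2/(\Delta\omega\bar\lambda_i)$. If $\bar\lambda_i=0$, choose any positive step.

This rule is $2r$-local. Its only global inputs about the network are the upper bounds $\Delta$ and $\omega$.

## IV. Convergence and Price Analysis

For a real vector $\chi$ on the vertices of $H$, let $[\chi]$ be the array with value $\chi_v^2$ at each vertex $v$ and value $\chi_u\chi_v$ at each edge $\{u,v\}$. Let $\mathcal K_r$ be the cone of finite sums of arrays $[\chi]$, where each $\chi$ is supported in some ball $\mathcal B_i$. Let $z(t)$ have value $1$ at every vertex and $t$ at every edge. Define

$$
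\vartheta_r(H)=\max\{t:\ z(t)\in\mathcal K_r\}. \tag{4}
$$

This is a semidefinite program. Indeed, $\mathcal K_r$ consists of the diagonal and edge entries of sums $\sum_iK_i$, where $K_i\succeq0$ is supported on $\mathcal B_i\times\mathcal B_i$. The diagonal entries bound every $K_i$, so the cone is closed and the maximum is attained. It is positive: the arrays of the indicator vectors of edges, scaled down and padded with those of single vertices, give $z(t)$ for small $t>0$.

The first theorem gives the price on any given network.

**Theorem 1.** *For all data,*

$$
M\preceq\vartheta_r(H)^{-2}\operatorname{Diag}(\bar\lambda_i). \tag{5}
$$

*Moreover, for every $d\ge1$,*

$$
R_{2r}(H)\le T_r(H)=\vartheta_r(H)^{-2}\le R_r(H).
$$

*Proof.* Write $\vartheta=\vartheta_r(H)$. Fix vectors $x_j$ and $v_l$. If $\chi$ is supported in $\mathcal B_i$ and $x'=(\chi_jx_j)_j$, then

$$
\begin{aligned}
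2\sum_l\sum_{j\in\mathcal C_l}\chi_j\chi_l\langle v_l,S_{lj}x_j\rangle
&\le\sum_{l\in\mathcal Q\cap\mathcal B_i}\big(\|S_lx'\|^2+\chi_l^2\|v_l\|^2\big)\\
&\le\sum_j\bar\lambda_j\chi_j^2\|x_j\|^2+\sum_l\chi_l^2\|v_l\|^2.
\end{aligned}
$$

The second line uses $\lambda_i\le\bar\lambda_j$ for agents $j\in\mathcal B_i$. Both ends of the inequality are linear in $[\chi]$. Summing over a representation of $z(\vartheta)$ gives

$$
2\vartheta\langle v,Sx\rangle\le\sum_j\bar\lambda_j\|x_j\|^2+\|v\|^2.
$$

Taking $v=\vartheta Sx$ proves (5).

*Upper bounds.* Let agent $i$ accept when

$$
\lambda_{\max}(D_\alpha^{1/2}M^{(i)}D_\alpha^{1/2})<\tfrac43\vartheta^2.
$$

By (5) for the data $SD_\alpha^{1/2}$, unanimous acceptance implies safety. All agents accept when $\sigma(\alpha)<\frac43\vartheta^2$. Hence $T_r\le\vartheta^{-2}$.

Also by (5), the $2r$-local rule $\alpha_i=\tau\vartheta^2/\bar\lambda_i$ has $\sigma(\alpha)\le\tau$. Its price is at most $4/(3\tau\vartheta^2)$. Letting $\tau\uparrow4/3$ gives $R_{2r}\le\vartheta^{-2}$.

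*Lower bounds.* We first show that, for any nonzero data,

$$
\min\{T_r,R_r\}\ge\lambda_{\max}(M)\big/\max_i\lambda_i. \tag{6}
$$

The *truncation at $i$* sets $S_l=0$ for $l\notin\mathcal B_i$. It preserves the view of $i$ and replaces $M$ by $M^{(i)}$.

In any test, some agent $i$ rejects the common step $\alpha_{\rm c}$, since that step is unsafe. It also rejects this step for the truncation at $i$. The price is therefore at least $\lambda_{\max}(M)/\lambda_i$.

In any rule, safety forces $\alpha_i<\alpha_{\rm c}$ for some active agent $i$. For the truncation at $i$, this agent is still active and chooses the same step. Again the price is at least $\lambda_{\max}(M)/\lambda_i$. This proves (6).

Now let $t>\vartheta$. Separating $z(t)$ from $\mathcal K_r$ gives numbers $p_v$ on the vertices and $w_{jl}$ on the edges such that

$$
\sum_vp_v<2t\sum w_{jl},\qquad 2\sum w_{jl}\chi_j\chi_l\le\sum_vp_v\chi_v^2
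$$

for every $\chi$ supported in a ball. Taking $\chi$ supported at one vertex shows that $p_v\ge0$. Increasing $p$ slightly, we may assume $p_v>0$.

Choose $S_{lj}=(w_{jl}/\sqrt{p_jp_l})I_d$. The second inequality says that the submatrix of $S$ on each ball has norm at most one, so $\lambda_i\le1$. Testing $S$ on the vectors $(\sqrt{p_j})_j$ and $(\sqrt{p_l})_l$ gives $\sum w_{jl}\le\frac12\|S\|\sum_vp_v$. Thus $\|S\|>1/t$. Apply (6) and let $t\downarrow\vartheta$. ∎

The main theorem shows that tree-like networks are the worst, however the cliques of other networks overlap.

**Theorem 2.** *Every network satisfies*

$$
T_r(H)\le\frac{\Delta\omega}{\rho_r^2},
$$

*with equality if $H$ is $r$-tree-like. Algorithm 1 produces safe steps and has price at most $\frac4{3\tau}\Delta\omega/\rho_r^2$. Furthermore,*

$$
\Pi\le\frac{\Delta\omega}{\rho_r^2}\le\frac{\Pi}{\cos^2(\pi/(2r+2))}. \tag{7}
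$$

*Consequently, $\sup_HT_r(H)$ and $\sup_HR_r(H)$ both decrease to $\Pi$ as $r\to\infty$.*

*Proof.* We construct a feasible point of (4) with $t=\rho_r/\sqrt{\Delta\omega}$, using Lemma 1 in the Appendix.

Attach disjoint infinite trees to the vertices of $H$ whose degree is too small, so as to obtain a biregular graph $\widehat H$. Distances within $H$ do not change. For every agent $a$ of $\widehat H$, the part of its radius-$2r$ ball that lies in $H$ is contained in some $\mathcal B_i$:

- If $a\in H$, take $i=a$.
- If the tree containing $a$ is attached at an agent, take that agent.
- If it is attached at a clique, take any original member of that clique.

Let $\psi$ be a positive eigenvector of $J_r$ for $\rho_r$. The eigenvalue equation gives

$$
\rho_r\sum_{s\text{ even}}\psi_s^2=\sum_{s=1}^{2r}(J_r)_{s-1,s}\psi_{s-1}\psi_s=\rho_r\sum_{s\text{ odd}}\psi_s^2.
$$

Normalize $\psi$ so that both sums of squares equal one. Set $\phi(s)=\psi_s/\sqrt{N_s}$ for $0\le s\le2r$, and $\phi(s)=0$ for $s>2r$.

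Sum the arrays $Z(a,\phi)$ of Lemma 1 over all agents $a$ of $\widehat H$, and restrict the result to $H$. Only finitely many terms contribute. By the lemma and the containment above, the sum lies in $\mathcal K_r$.

We compute its entries by reversing walks. An agent starts $N_s$ non-backtracking walks of even length $s$. A clique starts $\omega N_s/\Delta$ such walks of odd length $s$. For each $s\ge1$, a given edge is the first edge of $N_s/\Delta$ such walks that end at an agent. The entries are therefore

$$
\begin{aligned}
\text{at agents:}&\quad\sum_{s\text{ even}}N_s\phi(s)^2=1,\\
\text{at cliques:}&\quad\frac\omega\Delta\sum_{s\text{ odd}}N_s\phi(s)^2=\frac\omega\Delta,\\
\text{at edges:}&\quad\frac1\Delta\sum_{s\ge1}N_s\phi(s-1)\phi(s)=\frac{\rho_r}\Delta.
\end{aligned}
$$

Multiplying the clique coordinates of every $\chi$ by $\sqrt{\Delta/\omega}$ yields $z(\rho_r/\sqrt{\Delta\omega})\in\mathcal K_r$. Theorem 1 now gives the bound on $T_r$, and (5) gives

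$$
M\preceq\frac{\Delta\omega}{\rho_r^2}\operatorname{Diag}(\bar\lambda_i). \tag{8}
$$

Hence Algorithm 1 has $\sigma(\alpha)\le\tau$. Its price bound follows from $\bar\lambda_i\le\lambda_{\max}(M)$.

If $H$ is $r$-tree-like, take $S_{lj}=I_d$ on every edge. Then $\lambda_{\max}(M)=\Delta\omega$. On the tree $\mathcal B_i$, the function $\phi(\operatorname{dist}(i,\cdot))$ is a positive adjacency eigenvector with eigenvalue $\rho_r$. Thus $\lambda_i=\rho_r^2$, and (6) gives equality.

Finally, (7) is Lemma 2. The limits follow from (7) and $R_{2r}\le T_r\le R_r$. ∎

**Remark 2.** Inequality (8) has the following consequence for any block matrix $S$ with at most $\omega$ nonzero blocks per block row and at most $\Delta$ per block column. Some submatrix on a radius-$2r$ ball of its sparsity graph has norm at least $\rho_r\|S\|/\sqrt{\Delta\omega}$. No assumption on signs, block sizes, or girth is needed.

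Algorithm 1 communicates before the iteration starts. The next theorem uses only the information available in (2). It covers all pairwise coupled problems with degree bound $\Delta\ge3$.

**Theorem 3.** *Let $\Delta>\omega$ and $r=1$. Then*

$$
M\preceq\frac{\Delta\omega}{\Delta+\omega-1}\operatorname{Diag}(\lambda_i). \tag{9}
$$

*Hence Algorithm 1 remains safe with $\lambda_i$ in place of $\bar\lambda_i$, and*

$$
\sup_HR_1(H)=\frac{\Delta\omega}{\Delta+\omega-1}.
$$

*Proof.* It suffices to treat $d=1$. To see this, fix $x$ and compress each agent's space to a line containing $x_i$. This preserves $x^\top Mx$ and does not increase any $\lambda_i$.

Put $m_i=M_{ii}$. The matrices $M$ and $M^{(i)}$ have the same $i$th column, and $(M^{(i)})^2\preceq\lambda_iM^{(i)}$. Therefore

$$
\sum_{j\ne i}M_{ij}^2\le m_i(\lambda_i-m_i).
$$

Row $i$ has at most $\Delta(\omega-1)$ nonzero off-diagonal entries. If $m_i>0$, sum the inequality $|M_{ij}|\le m_i/(2\Delta)+\Delta M_{ij}^2/(2m_i)$ over these entries. This gives

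$$
m_i+\sum_{j\ne i}|M_{ij}|\le\frac\Delta2\lambda_i-\frac{\Delta-\omega-1}2m_i.
$$

The same bound holds if $m_i=0$, since the row then vanishes. By diagonal dominance,

$$
M+\frac{\Delta-\omega-1}2\operatorname{Diag}(m_i)\preceq\frac\Delta2\operatorname{Diag}(\lambda_i).
$$

Cauchy–Schwarz on each clique gives $\operatorname{Diag}(m_i)\succeq M/\omega$. Since $\Delta-\omega-1\ge0$, we obtain (9).

Letting $\tau\uparrow4/3$ gives the upper bound on $R_1$. The matching lower bound follows from $R_1\ge T_1$ and Theorem 2. ∎

**Remark 3.** These rules are optimal in the worst case, but need not improve on (2) for every instance. For example, if every $A_l=I$, then $M$ is diagonal and the right side of (2) equals its diagonal.

## V. Application to Resource Allocation

### A. Problem Setting and Average Loss

The truncations in Theorem 1 exhibit only one agent with a short step. We now obtain the loss $\Pi$ for the average step. Let $d=1$ and $\gamma_l=1$, and consider balance constraints

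$$
\sum_{j\in\mathcal C_l}s_{lj}x_j=c_l,\qquad s_{lj}\in\{-1,1\}.
$$

The sign records whether agent $j$ produces or consumes resource $l$.

We use a theorem of Marcus, Spielman, and Srivastava [15]: the biadjacency matrix of every finite $(\Delta,\omega)$-biregular bipartite graph has a signing with norm at most $\sqrt{\Delta-1}+\sqrt{\omega-1}$.

**Theorem 4.** *Let $H$ be $r$-tree-like. Consider an $r$-local rule that may use private or shared randomness and is safe with probability one for all data. Then some choice of signs satisfies*

$$
\mathbb E\Big[\frac1n\sum_i\alpha_i\Big]\le\frac{\alpha_{\rm c}}\Pi.
$$

*Proof.* Let $S^0$ be the unsigned biadjacency matrix, and let $S^1$ be a signing as in [15]. Let $U$ and $V$ be diagonal matrices with independent uniform signs.

On a tree, every edge signing can be obtained from every other by changing signs at vertices. Hence the view of each agent has the same distribution under $US^0V$ and $US^1V$. The expected average step is therefore the same in both cases.

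For the data $US^0V$, safety and $|\mathcal Q|=n\Delta/\omega$ give

$$
\frac43>\lambda_{\max}(S^0D_\alpha S^{0\top})\ge\frac{\mathbf 1^\top S^0D_\alpha S^{0\top}\mathbf 1}{|\mathcal Q|}=\frac{\Delta\omega}n\sum_i\alpha_i.
$$

Thus some realization of $US^1V$ has expected average step at most $4/(3\Delta\omega)$. For this realization,

$$
\alpha_{\rm c}\ge\frac4{3(\sqrt{\Delta-1}+\sqrt{\omega-1})^2}=\frac{4\Pi}{3\Delta\omega}.\qquad∎
$$

### B. Numerical Comparison

Table I evaluates the worst-case prices. For a fair comparison, the steps in (2) are enlarged by a factor tending to $4/3$. That rule then has price at most $\Delta$, since $M_l\preceq M$. The value $\Delta$ is approached by taking $S_lx=\epsilon x_i+x_{j(l)}$ in $\Delta$ cliques containing $i$, with distinct $j(l)\ne i$, zero data elsewhere, and $\epsilon\to0$.

**Table I.** Worst-case prices, rounded to two decimals.

| $(\Delta,\omega)$ | Rule (2) | $\sup R_1=\sup T_1$ | $\sup T_2$ | Limit $\Pi$ |
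|---|---|---|---|---|
| $(10,2)$ | 10 | 1.82 | 1.48 | 1.25 |
| $(5,3)$ | 5 | 2.14 | 1.60 | 1.29 |
| $(10,5)$ | 10 | 3.57 | 2.56 | 2.00 |
| $(17,10)$ | 17 | 6.54 | 4.53 | 3.47 |

## VI. Conclusion

We determined the price of checking CL-ADMM step sizes locally, for every network and radius, and computed its exact worst case. For choosing step sizes, we determined the worst-case price in the limit of large radius, and at radius one when $\Delta>\omega$. In the remaining cases we have only bounds, with a factor of two between the radii in $R_{2r}\le T_r\le R_r$. Proving (8) with $\lambda_i$ in place of $\bar\lambda_i$ would close this gap in the worst case, and we leave that open.

## Appendix

### A. Supporting Lemmas

Consider a locally finite bipartite graph with a vertex $a$. Let $n_s^a(v)$ count the non-backtracking walks of length $s$ from $a$ to $v$. Let $n_s^a(u\to v)$ count those whose last step is $u\to v$. Both counts vanish for $s<0$.

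For a finitely supported function $\phi:\mathbb Z_{\ge0}\to\mathbb R$, define an array on the vertices and edges by

$$
\begin{aligned}
Z(a,\phi)_v&=\sum_{s\ge0}\phi(s)^2\,n_s^a(v),\\
Z(a,\phi)_{\{u,v\}}&=\sum_{s\ge1}\phi(s-1)\phi(s)\big(n_s^a(u\to v)+n_s^a(v\to u)\big).
\end{aligned}
$$

**Lemma 1.** *If $\phi(s)=0$ for $s>L$, then $Z(a,\phi)$ is a finite sum of arrays $[\chi]$, with every $\chi$ supported within distance $L$ of $a$.*

*Proof.* Work in the component of $a$. For a source $h_s(v)$ that vanishes for $s<0$, consider the recursion

$$
\begin{aligned}
\zeta_{s+1}(u\to v)&=\zeta_s(u)-\zeta_s(v\to u),\\
\zeta_s(v)&=\sum_{u\sim v}\zeta_s(u\to v)+h_s(v).
\end{aligned} \tag{10}
$$

It has exactly one solution that vanishes for $s<0$, and this solution is linear in $h$. The counts $n^a$ solve it for the unit source at $(s,v)=(0,a)$.

Let $d_v=\operatorname{dist}(a,v)$, and let $m_v$ be the number of neighbors of $v$ that are closer to $a$. Then $m_a=0$, and $m_v\ge1$ for $v\ne a$. Define

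$$
\eta_s(v)=\mathbf 1[d_v=s],\qquad \eta_s(u\to v)=\mathbf 1[d_u=s-1,\ d_v=s].
$$

Since the graph is bipartite, $|d_u-d_v|=1$ on every edge. Hence $\eta$ satisfies the first equation of (10). It satisfies the second with source $h_s(v)=(1-m_v)\mathbf 1[s=d_v]$. By linearity and uniqueness,

$$
n_s^a=\eta_s+\sum_{v\ne a}(m_v-1)\,n_{s-d_v}^v.
$$

Substituting this into the definition of $Z$ gives

$$
Z(a,\phi)=[\chi]+\sum_{v:\,1\le d_v\le L}(m_v-1)\,Z\big(v,\phi(\cdot+d_v)\big),\qquad \chi_u=\phi(d_u).
$$

For $L=0$ the sum is empty. In general, the coefficients are nonnegative integers, and the shifted function $\phi(\cdot+d_v)$ vanishes beyond $L-d_v<L$. The ball of radius $L-d_v$ around $v$ lies in the ball of radius $L$ around $a$. Induction on $L$ completes the proof. ∎

**Lemma 2.** *With $\rho_\infty=\sqrt{\Delta-1}+\sqrt{\omega-1}$,*

$$
\rho_\infty\cos\frac\pi{2r+2}\le\rho_r\le\rho_\infty.
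$$

*Proof.* As shown in the equality case of Theorem 2, $\rho_r$ is the norm of the biadjacency matrix of a tree $\mathcal B_i$. Root this tree at a leaf. The edges whose parent is an agent form disjoint stars with at most $\Delta-1$ edges each. The other edges form disjoint stars with at most $\omega-1$ edges each. The triangle inequality gives $\rho_r\le\rho_\infty$.

For the lower bound, put $\theta=\pi/(2r+2)$ and $\xi_s=\sin((s+1)\theta)$ for $0\le s\le2r$. Then $\sum_{s=1}^{2r}\xi_{s-1}\xi_s=\|\xi\|^2\cos\theta$. The reflection $s\mapsto2r+1-s$ shows that the odd and even terms each contribute half of this sum. The corresponding entries of $J_r$ are at least $\sqrt{\Delta-1}$ and $\sqrt{\omega-1}$, respectively. Hence $\xi^\top J_r\xi\ge\rho_\infty\|\xi\|^2\cos\theta$. ∎

### B. Proof of Proposition 1

Suppose that $\sigma(\alpha)<4/3$, and put

$$
P=D_\alpha^{-1}-M,\qquad P_0=P+\tfrac14M\succ0,\qquad Q=D_\beta^{-1}-B^\top B\succeq0.
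$$

Write $\delta x^k=x^k-x^{k-1}$, define $\delta y^k$ likewise, and let $b^k=B\,\delta y^k$. A tilde denotes the difference from a saddle point $(x^*,y^*,u^*)$. The optimality conditions of (3) are

$$
-S^\top(u^k-b^k)-P\,\delta x^k\in\partial F(x^k),\qquad -B^\top u^k-Q\,\delta y^k\in\partial G(y^k).
$$

Define

$$
\begin{aligned}
\ell^k&=F(x^k)+G(y^k)+\langle u^*,e^k\rangle-F(x^*)-G(y^*)\ge0,\\
E^k&=\|\tilde u^k\|^2+\|\tilde x^k\|_P^2+\|\tilde y^k\|_{D_\beta^{-1}}^2.
\end{aligned}
$$

The subgradient inequalities and $e^k=S\tilde x^k+B\tilde y^k$ give

$$
\ell^k\le-\langle\tilde u^k,e^k\rangle-\langle\tilde x^k,P\,\delta x^k\rangle-\langle\tilde y^k,D_\beta^{-1}\delta y^k\rangle+\langle b^k,e^k\rangle.
$$

Expanding the first three inner products and using $Q\succeq0$, we obtain

$$
E^{k-1}-E^k\ge2\ell^k+\|e^k\|^2+\|\delta x^k\|_P^2+\|b^k\|^2-2\langle b^k,e^k\rangle.
$$

For $k\ge2$, monotonicity of $\partial G$ gives

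$$
\tfrac12\|\delta y^{k-1}\|_Q^2-\tfrac12\|\delta y^k\|_Q^2\ge\langle b^k,e^k\rangle.
$$

Add the last two inequalities. Then use $S\,\delta x^k=e^k-e^{k-1}-b^k$ and the identity

$$
\|e\|^2+\|b\|^2-\langle b,e\rangle-\tfrac14\|e-e'-b\|^2=\tfrac12\big(\|e\|^2-\|e'\|^2+\|b\|^2\big)+\tfrac14\|e+e'-b\|^2.
$$

For $V^k=E^k+\frac12\|e^k\|^2+\frac12\|\delta y^k\|_Q^2$, the result is

$$
V^{k-1}-V^k\ge2\ell^k+\|\delta x^k\|_{P_0}^2+\tfrac12\|b^k\|^2+\tfrac14\|e^k+e^{k-1}-b^k\|^2.
$$

Moreover, $V^k\ge0$, because $\frac14\|S\tilde x^k\|^2\le\frac12\|e^k\|^2+\frac12\|B\tilde y^k\|^2$. Thus $\ell^k$, $\delta x^k$, $b^k$, and $e^k+e^{k-1}$ tend to zero. So does $e^k-e^{k-1}=S\,\delta x^k+b^k$. Hence $e^k\to0$, and $\ell^k\to0$ gives convergence of the objective.

Now suppose that $\sigma=\sigma(\alpha)\ge4/3$, and take $F=G=0$, $B=0$, and $c=0$. Along an eigenvector of $SD_\alpha S^\top$ with eigenvalue $\sigma$, the pair $(e,u)$ evolves by the matrix

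$$
\begin{pmatrix}1-\sigma&-\sigma\\1-\sigma&1-\sigma\end{pmatrix}.
$$

Its characteristic polynomial takes the value $4-3\sigma\le0$ at $-1$, so it has a real eigenvalue at most $-1$. The corresponding eigenvector has $e\ne0$. It is an admissible initial point, because the eigenvector of $SD_\alpha S^\top$ lies in the range of $S$. From this point $e^k\not\to0$. ∎
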